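\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[total={5.8in, 8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\cC{{\mathcal C}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\d{\mathrm{d}}
\def\bmu{\boldsymbol{\mu}}
\def\dist{\operatorname{dist}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Delayed Synchronization in the Strongly Coupled\\ Kuramoto Mean Field Game}
\author{Claude}
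\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-uniform stationary equilibria of the discounted Kuramoto mean field
game become fully synchronized as the interaction parameter $\kappa$ tends to
infinity. It is shown that this property extends to all time-dependent
equilibria with a given initial distribution, at all positive times, if and
only if that distribution is a Dirac measure. From any other initial
distribution, however concentrated, and for large $\kappa$, at least a constant
multiple of $\sqrt\kappa$ equilibria stay away from full synchronization for a
time that does not depend on $\kappa$. The order of this delay is optimal: if the
initial order parameter is not zero, then after a time independent of $\kappa$
all equilibria approach full synchronization, in a time-averaged sense, as
$\kappa\to\infty$. The equilibria are obtained by a min-max argument that needs
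no symmetry of the initial distribution.
\end{abstract}

\section{Introduction}

In the mean field game version of the Kuramoto model, which goes back to
\cite{YMMS}, each oscillator steers its noisy phase at a quadratic cost and pays
for its misalignment with the others. The weight $\kappa$ of the second cost is
the interaction parameter. Carmona, Cormier and Soner \cite{CCS} study this game
with a discount factor $\beta>0$ and a noise level $\sigma>0$. They find a phase
transition at $\kappa_c=\beta\sigma^2+\sigma^4/2$, and construct an equilibrium
from every initial distribution. They also prove
\emph{full synchronization} \cite[Theorem 4.2]{CCS}: as $\kappa\to\infty$, the
non-uniform stationary equilibria converge, up to translations, to a Dirac
measure.

Much more is now known about stationary equilibria and the long time behavior.
Cesaroni and Cirant \cite{CC} prove, for the ergodic cost and large $\kappa$,
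that the non-uniform stationary equilibrium is unique up to translations, and
they study its local stability. Munoz \cite{Mu} obtains this uniqueness in the
discounted game for all $\kappa>\kappa_c$. H\"ofer \cite{Ho} shows that the limit
points of any equilibrium, as time tends to infinity, are stationary equilibria.
These results leave open what a strongly coupled population does in finite time.
A single oscillator reacts on the time scale $\kappa^{-1/2}$. One might therefore
expect a population that starts in a tight cluster to be fully synchronized at
every positive time in the limit $\kappa\to\infty$.

We show that this is false for \emph{every} initial distribution other than a
Dirac measure. Theorem~\ref{th:delay} provides, for large $\kappa$, at least a
constant multiple of $\sqrt\kappa$ equilibria whose order parameter stays away
from one during a time of order $1/\beta$. Throughout this period the population
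keeps breaking up: its order parameter falls below $\sqrt3/2$ in every time
window of a length of order $\kappa^{-1/2}$. Two converse results show that the
range of initial distributions and the order of the delay cannot be improved.
By Theorem~\ref{th:dirac}, all equilibria starting from a Dirac measure become
fully synchronized as $\kappa\to\infty$. By Theorem~\ref{th:upper}, if the
initial order parameter is positive, the same holds in a time-averaged sense
after a time of order $1/\beta$. As a by-product, for every non-Dirac initial
distribution the worst equilibrium is more expensive than the best one by a
factor of order at least $\sqrt\kappa$. We do not identify the exact constant in
the delay, and we give no upper bound on the number of equilibria.

The closest earlier result concerns the two-state synchronization game of
H\"ofer and Soner \cite{HS}. Its equilibria solve a planar differential equation.
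Above a second threshold, its phase portrait gives many equilibria that start
near the uniform distribution and spiral away from it. Planar methods also give
multiple solutions of two-state games with a finite horizon \cite{BZ,HL}. In a
continuous state space, Briani and Cardaliaguet \cite{BC} obtain two solutions
from symmetric data, and Cirant \cite{Ci} finds branches of oscillating solutions
by bifurcation. Cesaroni and Cirant \cite{CC2} construct brake orbits and
heteroclinic connections for first order games with aggregation. To our
knowledge, even two Kuramoto equilibria from an arbitrary non-Dirac initial
distribution were not known to exist for large $\kappa$.

The equilibria are the critical points of a potential. A general initial
distribution destroys its rotation invariance, so we first let the oscillator
choose its initial phase. The resulting functional is invariant, and it has a
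number of well separated min-max levels of order $\sqrt\kappa$. We then show that
the true potential has a critical value near each level in a suitable range. The
use of a symmetric problem to find critical points of a non-symmetric one is due
to Bahri and Berestycki \cite{BB} and Struwe \cite{St}. Their method needs gaps
between the levels that exceed the size of the perturbation, and no such
domination is available here. We use instead a property of the Kuramoto cost.
Adding independent phases multiplies the order parameters, and this makes the
potential strictly subadditive. Moreover, a non-Dirac distribution can be
contracted to a point almost optimally while its variance decays no faster than
$e^{-2t}$, in the fast time scale. Squared deviations from a synchronized state
grow like $e^{2t}$. The two rates cancel, so the gain from subadditivity
accumulates over time and eventually pays for the loss of symmetry.

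Section~\ref{s.notation} fixes the notation, Section~\ref{s.game} recalls the
game, and Section~\ref{s.main} states the results. The rescaled control problems
and the potential are introduced in Section~\ref{s.control}.
Section~\ref{s.energy} proves an energy identity and treats Dirac initial data.
The min-max levels are defined in Section~\ref{s.levels}, and the delayed
equilibria are constructed in Section~\ref{s.delay}. Section~\ref{s.upper}
bounds the delay from above.

\section{Notation}
\label{s.notation}

We write $\T=\R/(2\pi\mathbb Z)$, and identify functions on $\T$ with periodic
functions on $\R$. For a probability measure $\mu\in\cP(\T)$, set
$$
z(\mu):=\int_\T e^{ix}\,\mu(\d x),\qquad g(\mu):=|z(\mu)|.
$$
The \emph{order parameter} $g(\mu)$ equals one exactly when $\mu$ is a Dirac
measure. Time derivatives are denoted by dots.

Two elementary facts are used several times. Let $Y$ be a random angle with
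$z:=\E\,e^{iY}=re^{i\phi}$, $r\ge0$. Then,
\begin{equation}
\label{eq:var}
\E|\zeta-e^{iY}|^2=|\zeta-z|^2+1-|z|^2,\qquad \zeta\in\C.
\end{equation}
Let $u\in(-\pi,\pi]$ be equal to $Y-\phi$ modulo $2\pi$. Then $\E\cos u=r$ and
$\E\sin u=0$. Since $u^2\le\frac{\pi^2}{2}(1-\cos u)$ and $|u-\sin u|\le u^2/2$,
\begin{equation}
\label{eq:u}
\E u^2\le5(1-r^2),\qquad |\E u|\le\tfrac12\,\E u^2.
\end{equation}

\section{Kuramoto mean-field game}
\label{s.game}

Fix $\beta,\sigma,\kappa>0$. Given a flow $\bmu=(\mu_t)_{t\ge0}$ in $\cP(\T)$,
the representative oscillator chooses a progressively measurable control $\alpha$
to minimize
\begin{equation}
\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\Big[\kappa\, c(X_t,\mu_t)+\tfrac12\alpha_t^2\Big]\d t,
\qquad X_t=X_0+\int_0^t\alpha_s\,\d s+\sigma B_t.
\end{equation}
Here $B$ is a Brownian motion, $X_0$ is independent of $B$ with law $\mu_0$, and
$$
c(x,\mu)=\int_\T2\sin^2\Big(\frac{x-y}{2}\Big)\mu(\d y)
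=1-\Re\big(\overline{z(\mu)}\,e^{ix}\big).
$$

\begin{definition}
The flow $\bmu$ is a \emph{solution}, or an equilibrium, if there is an optimal
control for which $X_t$ has the law $\mu_t$ for all $t\ge0$. The \emph{cost} of a
solution is the minimum in \eqref{eq:cost}. The set of solutions with initial
distribution $\mu_0$ is denoted by $\cS_\kappa(\mu_0)$.
\end{definition}

This set is never empty \cite[Lemma 4.5]{CCS}.

\begin{example}[{\cite[Example 3.2]{CCS}}]
\label{ex:heat}
If $g(\mu_0)=0$, then the laws of $X_0+\sigma B_t$ form a solution for every
$\kappa$, and its order parameter is identically zero.
\end{example}

\section{Main Results}
\label{s.main}

Our main result is the following lower bound, proved in Section~\ref{s.delay}.

\begin{theorem}[Strong interaction: delayed synchronization]
\label{th:delay}
For every $g_0\in(0,1)$ there are $c=c(g_0)>0$ and
$\kappa_0=\kappa_0(g_0,\beta,\sigma)$ with the following property. If
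$\kappa\ge\kappa_0$ and $g(\mu_0)\le g_0$, then $\cS_\kappa(\mu_0)$ contains at least
$$
\frac{c\,\sqrt\kappa}{\beta+\sigma^2}
$$
distinct solutions, each of which satisfies:
\begin{enumerate}[\rm(i)]
\item $g(\mu_t)\le1-c$ for all $t\in[0,c/\beta]$;
\item every closed subinterval of $[0,c/\beta]$ of length $1/(c\sqrt\kappa)$
contains a time $t$ with $g(\mu_t)<\sqrt3/2$.
\end{enumerate}
\end{theorem}

The theorem covers all initial distributions except the Dirac measures. In
Section~\ref{s.energy} we show that these are true exceptions.

\begin{theorem}[Dirac initial data: full synchronization]
\label{th:dirac}
There is $C=C(\beta,\sigma)$ such that, if $\mu_0$ is a Dirac measure and
$\kappa\ge\max\{\beta^2,\sigma^4\}$, then every $\bmu\in\cS_\kappa(\mu_0)$ satisfies
$$
1-g(\mu_t)^2\le C\,e^{\beta t/3}\,\kappa^{-1/6},\qquad t\ge0.
$$
\end{theorem}

The next result, proved in Section~\ref{s.upper}, shows that the delay in
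Theorem~\ref{th:delay} has the right order.

\begin{theorem}[Positive order parameter: bounded delay]
\label{th:upper}
For every $g_0\in(0,1)$ there is $C=C(g_0)$ such that, if $g(\mu_0)\ge g_0$, then
$$
\lim_{\kappa\to\infty}\ \sup_{\bmu\in\cS_\kappa(\mu_0)}\
\int_{C/\beta}^\infty e^{-\beta t}\big(1-g(\mu_t)^2\big)\,\d t=0.
$$
\end{theorem}

To summarize, define the worst-case \emph{synchronization time} by
$$
\tau(\mu_0):=\inf\Big\{t\ge0\ :\ \lim_{\kappa\to\infty}\
\sup_{\bmu\in\cS_\kappa(\mu_0)}\int_t^\infty e^{-\beta s}\big(1-g(\mu_s)^2\big)\d s=0\Big\},
$$
with $\inf\emptyset=\infty$. The three theorems and Example~\ref{ex:heat}
immediately give the following.

\begin{corollary}[Trichotomy]
If $g(\mu_0)=1$, then $\tau(\mu_0)=0$. If $g(\mu_0)=0$, then
$\tau(\mu_0)=\infty$. In all other cases,
$$
c/\beta\le\tau(\mu_0)\le C/\beta,
$$
where the constants $c,C\in(0,\infty)$ depend only on $g(\mu_0)$.
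\end{corollary}

The delayed solutions coexist with a much cheaper one. The following is proved at
the end of Section~\ref{s.delay}.

\begin{corollary}[Inefficiency]
\label{cor:cost}
Suppose that $\mu_0$ is not a Dirac measure. There is $c>0$, depending only on
$g(\mu_0)$, such that for all large $\kappa$, $\cS_\kappa(\mu_0)$ contains a
solution of cost at most $(10+\sigma^2/\beta)\sqrt\kappa$ and a solution of cost
at least $c\kappa/\beta$.
\end{corollary}

\section{Control problems}
\label{s.control}

\subsection{The fast time scale}

We use $\sqrt\kappa\,t$ as the new time, and divide the control and the total
cost by $\sqrt\kappa$. This gives the same game with interaction parameter one,
and with the discount factor and the noise variance
$$
b:=\beta/\sqrt\kappa,\qquad \nu:=\sigma^2/\sqrt\kappa.
$$
\emph{From now on we work in this time scale and assume that $b,\nu\le1$.}
A controlled process satisfies $\d X_t=\alpha_t\,\d t+\sqrt\nu\,\d B_t$.

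Let $\cC$ be the convex set of continuous functions $\xi:[0,\infty)\to\C$ with
$|\xi_t|\le1$ for all $t$. We call them \emph{fields}, and give $\cC$ the metric
induced by $\|\xi\|^2:=\int_0^\infty e^{-bt}|\xi_t|^2\d t$. The shifts
$(S_T\xi)_t:=\xi_{T+t}$ are continuous on $\cC$. For $\xi\in\cC$, set
$$
\ell_\xi(t,x):=\tfrac12|\xi_t-e^{ix}|^2,\qquad
v^\xi(t,x):=\inf_\alpha\ \E\int_t^\infty e^{-b(s-t)}
\big[\tfrac12\alpha_s^2+\ell_\xi(s,X_s)\big]\d s,
$$
where $X_t=x$. If $\xi_t=z(\mu_t)$, then $\ell_\xi(t,x)-c(x,\mu_t)$ does not
depend on $x$, so the two running costs have the same optimal controls. We omit
$\xi$ from the notation when it is clear. Note that $0\le\ell\le2$ and
$|\ell_x|,|\ell_{xx}|\le1$.

It is classical (see \cite{FS} and \cite[Section 9.1]{CCS}) that $v$ is $C^1$ in
time, smooth in space, and solves
\begin{equation}
\label{eq:hjb}
bv-v_t-\tfrac\nu2v_{xx}+\tfrac12v_x^2=\ell,
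\end{equation}
and that the unique optimal control is $\alpha_t=-v_x(t,X_t)$.

\begin{lemma}
\label{lem:v}
For all $\xi\in\cC$ and $t\ge0$,
$$
v_{xx}\le1,\qquad |v_x|\le\pi,\qquad \max v(t,\cdot)-\min v(t,\cdot)\le5.
$$
\end{lemma}

\begin{proof}
Let $X$ be optimal from $(t,x)$. Use the processes $X_s\pm ue^{-(s-t)}$ from
$(t,x\pm u)$. As $\ell_{xx}\le1$,
$$
v(t,x+u)+v(t,x-u)-2v(t,x)\le\int_0^\infty2u^2e^{-2s}\d s=u^2.
$$
Hence $v_{xx}\le1$, and $v_x(t,x+u)-u\le v_x(t,x)\le v_x(t,x-u)+u$ for $u\ge0$.
Averaging over $u\in[0,2\pi]$ gives $|v_x|\le\pi$. Taylor's formula at a minimum
point bounds the oscillation by $\pi^2/2$.
\end{proof}

For the constant field $\xi\equiv1$, the feedback $\alpha_t=-X_t$ with $X_0=0$ gives
\begin{equation}
\label{eq:const}
\E\int_0^\infty e^{-bt}\big[\tfrac12\alpha_t^2+\ell_1(t,X_t)\big]\d t
\le\int_0^\infty e^{-bt}\,\E X_t^2\,\d t\le\frac{\nu}{2b}=\frac{\sigma^2}{2\beta}=:c_*.
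\end{equation}

\subsection{Bounded time windows}
\label{ss.window}

We write $o(1)$ for a quantity that tends to zero as $\kappa\to\infty$, at a rate
depending only on $\beta$, $\sigma$ and the lengths of the time windows under
consideration. In particular, it is uniform in the field, in $\mu_0$, and in the
positions of the windows.

On a window of length $T$, removing the noise from a controlled process moves it
by at most $\sqrt{\nu T}$ in $L^1$. Since $\ell$ and $v$ are uniformly Lipschitz
in $x$, this changes the expected running and terminal costs by $o(1)$. Optimal
controls are bounded by $\pi$, so removing the discount from their running cost
on the window also changes it by $o(1)$. We always keep the discount in front of
$v$, because $v$ can be of order $1/b$. For instance, dynamic programming gives,
for every deterministic absolutely continuous path $y$,
\begin{equation}
\label{eq:dp}
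v(s,y_s)\le\int_s^{s'}\big[\tfrac12\dot y_t^2+\ell(t,y_t)\big]\d t
+e^{-b(s'-s)}v(s',y_{s'})+o(1).
\end{equation}

For a controlled process, let $z_t=\E\,e^{iX_t}$, $q_t=1-|z_t|^2$ and
$k_t=\E\alpha_t^2$. By It\^o's formula,
\begin{equation}
\label{eq:zdot}
\dot z_t=i\,\E[\alpha_te^{iX_t}]-\tfrac\nu2z_t.
\end{equation}
Therefore $\dot q=2\,\E[\alpha\Im(\bar z(e^{iX}-z))]+\nu(1-q)$, and by \eqref{eq:var},
\begin{equation}
\label{eq:qdot}
|\dot q-\nu(1-q)|\le2\sqrt{kq(1-q)}.
\end{equation}

\subsection{The potential}

Fix $\mu_0$. For $\xi\in\cC$, let $X^\xi$ be the optimal process with initial law
$\mu_0$, and set
$$
(\cT\xi)_t:=\E\,e^{iX^\xi_t},\qquad
G(\xi):=\int_\T v^\xi(0,x)\,\mu_0(\d x),\qquad
F(\xi):=\min_{x\in\T}v^\xi(0,x).
$$
As in \cite[Lemma 9.1]{CCS}, the relation $\xi_t=z(\mu_t)$ is a bijection between
$\cS_\kappa(\mu_0)$ and the fixed points of $\cT$. The functional $G$ is a form of
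the potential of the game \cite{HS2}, and \eqref{eq:descent} below is the usual
descent property of best responses in potential games, cf.~\cite{CH}. The
functional $F$ corresponds to a free initial phase. It is invariant under the
rotations $\xi\mapsto e^{i\theta}\xi$.

\begin{lemma}
\label{lem:T}
The maps $F$, $G$, $\cT$ are continuous, and $\cT(\cC)$ is relatively compact in
$\cC$. For $\lambda\in[0,1]$,
\begin{equation}
\label{eq:descent}
G\big(\xi+\lambda(\cT\xi-\xi)\big)\le G(\xi)-\tfrac\lambda2\|\xi-\cT\xi\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $|v^\xi-v^{\xi'}|(t,x)\le2e^{bt}b^{-1/2}\|\xi-\xi'\|$. So if
$\xi^n\to\xi$, the value functions converge locally uniformly. By
semi-concavity, so do their space derivatives, cf.~\cite[Lemma A.2]{CCS}.
Gronwall's lemma then gives the convergence of the optimal processes, and
$\cT\xi^n\to\cT\xi$. By \eqref{eq:zdot}, every $\cT\xi$ is $4$-Lipschitz in time,
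which gives the compactness. Finally, use the process $X^\xi$ for the field
$\xi+\lambda(\cT\xi-\xi)$. By \eqref{eq:var}, its cost is
$G(\xi)-\frac12[1-(1-\lambda)^2]\|\xi-\cT\xi\|^2$.
\end{proof}

\begin{lemma}[Deformation]
\label{lem:deform}
Let $a_0<a_1<a_2$, and suppose that no fixed point of $\cT$ has $G\in[a_1,a_2]$.
Then, there is a continuous map $\Phi:\cC\to\cC$ which is the identity on
$\{G\le a_0\}$ and maps $\{G\le a_2\}$ into $\{G\le a_1\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:T}, any sequence with $\|\xi^n-\cT\xi^n\|\to0$ has a
subsequence converging to a fixed point. So $\|\xi-\cT\xi\|$ is bounded away from
zero on $\{a_1\le G\le a_2\}$. Set
$\lambda(\xi)=\min\{1,(G(\xi)-a_0)^+/(a_1-a_0)\}$. By \eqref{eq:descent}, the map
$\xi\mapsto\xi+\lambda(\xi)(\cT\xi-\xi)$ never increases $G$, and decreases it by
a fixed amount on this set. A sufficiently high iterate is the desired map.
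\end{proof}

\section{Energy}
\label{s.energy}

In this section, $\xi$ is a fixed point of $\cT$ with optimal process $X$ and
optimal control $\alpha$. We set
$$
q_t:=1-|\xi_t|^2,\qquad k_t:=\E\alpha_t^2,\qquad j_t:=\tfrac12(k_t+q_t),
\qquad h_t:=b\,\E\,v(t,X_t).
$$
By \eqref{eq:var}, $\E\,\ell(t,X_t)=q_t/2$. Hence,
\begin{equation}
\label{eq:h}
h_t=b\int_t^\infty e^{-b(s-t)}j_s\,\d s,\qquad h_0=b\,G(\xi).
\end{equation}

\subsection{An identity}

The following identity shows that $h$ is the Lyapunov functional of H\"ofer
\cite{Ho} without its entropy term.

\begin{lemma}
\label{lem:energy}
For all $t\ge0$, $\E\alpha_t=0$ and
\begin{equation}
\label{eq:identity}
2h_t=q_t-k_t+\nu\,\E\,v_{xx}(t,X_t).
\end{equation}
Consequently,
\begin{equation}
\label{eq:energy}
2h+k\le q+\nu,\qquad j\le\tfrac32,\qquad -2b\le\dot h\le b\,(\tfrac\nu2-k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t>0$ and small $u,x\in\R$. Use the process $(X_s+x)_{s\ge t}$ for the field
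$(\xi_{s+u})_{s\ge t}$. By \eqref{eq:var},
$$
\E\,v(t+u,X_t+x)\le\E\,v(t,X_t)
+\frac12\int_t^\infty e^{-b(s-t)}|\xi_{s+u}-e^{ix}\xi_s|^2\,\d s.
$$
As $\xi$ is Lipschitz, the last term is $O(u^2+x^2)$. Therefore
$\E\,v_t(t,X_t)=\E\,v_x(t,X_t)=0$, and by continuity this also holds at $t=0$.
Taking expectations in \eqref{eq:hjb} gives \eqref{eq:identity}. The inequalities
follow from $v_{xx}\le1$, $h\ge0$, $q\le1$ and $\dot h=b(h-j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dirac}}

Here $q_0=0$. By \eqref{eq:energy} $2h_0\le\nu$, that is,
$\int_0^\infty e^{-bt}(k+q)\,\d t\le\nu/b$. By \eqref{eq:qdot},
$\dot q\ge\nu(1-q)-k-q(1-q)$, or equivalently,
$$
k+q\ge-\dot q+q^2+\nu-\nu q.
$$
We integrate this against $e^{-bt}$. The terms $\nu/b$ cancel, and we obtain
$$
\int_0^\infty e^{-bt}q_t^2\,\d t\le(b+\nu)\int_0^\infty e^{-bt}q_t\,\d t
\le\frac{(b+\nu)\nu}{b}=\frac{(\beta+\sigma^2)\sigma^2}{\beta\sqrt\kappa}.
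$$
Since $q$ is $8$-Lipschitz, $q\ge q_t/2$ on $[t,t+q_t/16]$. So the left hand side
is at least $e^{-bt-1}q_t^3/64$ for every $t$. Returning to the original time
completes the proof. \qed

\subsection{Break-ups}

We next show that a solution cannot stay clustered for long unless $h$ is small.
The passage from \eqref{eq:hole} to exponential decay is the usual turnpike
argument, see \cite{CC}. For $\theta\in(0,1)$, set
$$
\Lambda(\theta):=66\log(104/\theta).
$$

\begin{lemma}
\label{lem:break}
Let $\theta\in(0,1)$, and let $\kappa$ be large depending only on
$\theta,\beta,\sigma$. If $h_t\ge\theta$, then $q_s>1/4$ for some
$s\in[t,t+\Lambda(\theta)]$.
\end{lemma}

\begin{proof}
Set $\lambda=\Lambda(\theta)/2$, and suppose that $q\le1/4$ on $I=[t,t+2\lambda]$.
On $I$ we write $\xi=re^{i\phi}$ with $\phi\in C^1$. By \eqref{eq:zdot} and
$\E\alpha=0$,
$$
r^2\dot\phi=\E\big[\alpha\,\Re\big(\bar\xi(e^{iX}-\xi)\big)\big],
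\qquad\text{so that}\qquad \dot\phi^2\le\frac{kq}{1-q}\le\frac k3.
$$
Also $\ell(s,\phi_s)=\frac12(1-r_s)^2\le q_s/8$. Hence, the running cost of the
path $\phi$ is at most $j/3$, while the expected running cost of $X$ is $j$. Set
$\Delta_s:=\E\,v(s,X_s)-v(s,\phi_s)$. By the optimality of $X$ and \eqref{eq:dp},
$$
\frac23\int_s^{s'}j\le|\Delta_s|+|\Delta_{s'}|+o(1),\qquad s\le s'\text{ in }I.
$$
Let $u\in(-\pi,\pi]$ be equal to $X_s-\phi_s$ modulo $2\pi$. We expand
$v(s,\cdot)$ at $\phi_s$ and at $X_s$. By Lemma~\ref{lem:v} and \eqref{eq:u},
$$
\Delta_s\le\pi|\E u|+\tfrac12\E u^2\le11q_s,\qquad
-\Delta_s\le\E\big[\alpha_su+\tfrac12u^2\big]\le\tfrac12k_s+5q_s.
$$
Thus $|\Delta|\le22j$. So there is a constant $\epsilon=o(1)$ such that
\begin{equation}
\label{eq:hole}
\int_s^{s'}j\le33\,(j_s+j_{s'})+\epsilon,\qquad s\le s'\text{ in }I.
\end{equation}
For $a\in[0,\lambda]$, let $P(a)$ be the integral of $j$ over
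$[t+\lambda-a,t+\lambda+a]$. Then $P-\epsilon\le33P'\le99$. Therefore,
$(P(a)-\epsilon)e^{-a/33}$ is non-decreasing, and
$P(1)\le\epsilon+99e^{-(\lambda-1)/33}$. By \eqref{eq:energy}, $h\le j+\nu/2$ and
$|\dot h|\le2b$. We conclude that
$$
h_t\le\tfrac12P(1)+o(1)\le52\,e^{-\lambda/33}+o(1)=\theta/2+o(1).
$$
For large $\kappa$, this contradicts $h_t\ge\theta$.
\end{proof}

\section{Min-max levels}
\label{s.levels}

For $m\ge0$, let $\Gamma_m$ be the set of continuous maps $f$ from the unit sphere
$\mathbb S^{2m+1}\subset\C^{m+1}$ into $\cC$ that are \emph{equivariant}, i.e.,
$f(e^{i\theta}p)=e^{i\theta}f(p)$. Set
$$
c_m:=\inf_{f\in\Gamma_m}\ \max_{p\in\mathbb S^{2m+1}}F(f(p)).
$$
These levels do not depend on $\mu_0$. Recall $c_*$ of \eqref{eq:const}.

\begin{lemma}
\label{lem:levels}
We have $c_0\le c_*$, and $c_{m+1}\le c_m+7+c_*$ for all $m$. Moreover,
$c_m\ge1/(17b)$ for $m=\lfloor1/b\rfloor$.
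\end{lemma}

\begin{proof}
The constant fields $f(p)\equiv p$ give $c_0\le c_*$.

For the second bound, we contract $\cC$ to the constant field $1$. Set
$\chi(t)=\min\{t^+,1\}$ and
$$
\xi^s_t:=1+\chi(t-s)\,(\xi_{(t-s)^+}-1),\quad s\in[0,\infty),\qquad \xi^\infty:\equiv1.
$$
The map $(s,\xi)\mapsto\xi^s$ is continuous on $[0,\infty]\times\cC$. On the
segment from $\xi$ to $\xi^0$, the field changes only for $t\in[0,1]$, so
$F\le F(\xi)+2$ there. Using the control of \eqref{eq:const} up to time $s$, and
then Lemma~\ref{lem:v}, we get $F(\xi^s)\le c_*+F(\xi^0)+5$. We concatenate the two
paths to obtain a continuous map $H:[0,1]\times\cC\to\cC$ with
$$
H(0,\xi)=\xi,\qquad H(1,\xi)\equiv1,\qquad F(H(s,\xi))\le F(\xi)+7+c_*.
$$
For $f\in\Gamma_m$, the formula
$\hat f(\sqrt{1-s^2}\,p,\,se^{i\theta}):=e^{i\theta}H(s,e^{-i\theta}f(p))$ defines
an element of $\Gamma_{m+1}$. This proves the second bound.

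Finally, let $m=\lfloor1/b\rfloor$ and $f\in\Gamma_m$. By the Borsuk--Ulam
theorem, some $\xi=f(p)$ has zero integral over each of the intervals
$[0,1],\dots,[m-1,m]$. Let $I$ be one of them, and let $X$ be any controlled
process. Then,
$$
\int_I|\xi_t-e^{iX_t}|^2\d t\ge\Big|\int_Ie^{iX_t}\d t\Big|^2
\ge1-\frac12\int_I\!\int_I|X_t-X_s|^2\,\d s\,\d t.
$$
As $\E|X_t-X_s|^2\le2|t-s|(\E\int_I\alpha^2+\nu)$, the expectation of the right
hand side is at least $1-\frac13(\E\int_I\alpha^2+\nu)$. Hence
$\E\int_I[\frac12\alpha^2+\ell]\ge\frac13$, and
$F(\xi)\ge\frac m3e^{-bm}\ge1/(6eb)\ge1/(17b)$.
\end{proof}

\section{Delayed synchronization}
\label{s.delay}

In this section, we prove Theorem~\ref{th:delay}. We fix $g_0\in(0,1)$ and
$\mu_0$ with $g(\mu_0)\le g_0$. The main step is to transfer the levels of $F$ to
the non-symmetric functional $G$.

\begin{proposition}
\label{p:transfer}
There is $\delta=\delta(g_0)\in(0,1/17)$ such that the following holds for all
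$\kappa$ that are large depending only on $g_0,\beta,\sigma$. If $c_m\le\delta/b$,
then $\cT$ has a fixed point $\xi$ with
$$
c_m-1\le G(\xi)\le c_m+10.
$$
\end{proposition}

We first derive the theorem, and prove the proposition in the subsections that
follow.

\begin{proof}[Proof of Theorem~\ref{th:delay}]
Set $J=[\delta/(2b),\delta/b]$. For large $\kappa$, Lemma~\ref{lem:levels} shows
that the sequence $c_m$ starts below $J$, gets above $J$, and increases by at most
$7+c_*$ in each step. By Proposition~\ref{p:transfer}, every closed subinterval of
$J$ of length $18+c_*$ contains the value of $G$ at a fixed point. So for large
$\kappa$, the number of fixed points with $G\in J$ is at least
$$
\Big\lfloor\frac{\delta}{2b(19+c_*)}\Big\rfloor
=\Big\lfloor\frac{\delta\sqrt\kappa}{38\beta+\sigma^2}\Big\rfloor
\ge\frac{\delta\sqrt\kappa}{80(\beta+\sigma^2)}.
$$
Each of them has $h_0\ge\delta/2$ by \eqref{eq:h}. By \eqref{eq:energy}, for
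$t\le\delta/(8b)$ and large $\kappa$,
$$
h_t\ge\delta/4,\qquad q_t\ge\delta/2-\nu\ge\delta/4.
$$
The second inequality gives (i). The first one and Lemma~\ref{lem:break} give
(ii). We may take $c=\min\{\delta/80,\,1/\Lambda(\delta/4)\}$.
\end{proof}

\subsection{Contracting the initial distribution}

Set
$$
w(t):=(1-g_0^2)\,e^{-2t}.
$$
A \emph{plan} is a random absolutely continuous path $A:[0,\infty)\to\R$, on an
arbitrary probability space, such that $A_0$ modulo $2\pi$ has the law $\mu_0$.
We define $z^A_t=\E\,e^{iA_t}$, $q^A_t=1-|z^A_t|^2$, $k^A_t=\E\dot A_t^2$, and
$$
I_T(A):=\frac12\int_0^T(k^A_t+q^A_t)\,\d t,\qquad D_T:=\inf_AI_T(A).
$$
For $\xi\in\cC$, the path $A=X^\xi-\sqrt\nu B$ is a plan, and
$\E\,\ell_\xi(t,A_t)\ge q^A_t/2$ by \eqref{eq:var}. In view of
subsection~\ref{ss.window},
\begin{equation}
\label{eq:chop}
G(\xi)\ge D_T+e^{-bT}F(S_T\xi)-o(1),\qquad \xi\in\cC.
\end{equation}

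A plan can be \emph{collapsed} at any time $t$ as follows. Let $u$ be as in
\eqref{eq:u} with $Y=A_t$. Move with velocity $-u$ during $[t,t+1]$, and then
stop. All paths end at the same point of $\T$. Since $\E\cos(su)\ge\E\cos u$ for
$s\in[0,1]$, we have $q^A\le q^A_t$ during this motion. By \eqref{eq:u}, the total
cost after time $t$ is at most $3q^A_t$. In particular, $0\le D_T\le3$.

\begin{lemma}
\label{lem:plan}
Let $L>0$, and let $T$ be large depending only on $L$ and $g_0$. Then, there are
a plan $A$ and a constant $\phi$ such that:
\begin{enumerate}[\rm(a)]
\item $I_T(A)\le D_T+73/T$, and $\E\dot A_t=0$ for almost every $t$;
\item $e^{iA_t}=e^{i\phi}$ for all $t\ge T$, almost surely;
\item $q^A_t\ge w(t)$ for all $t\in[0,L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a plan satisfying $I_T\le D_T+1/T\le4$. Then $q^A\le24/T$ at some time
in $[0,T/3]$, and we collapse the plan at that time. Next, we subtract
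$\int_0^t\E\dot A_s\,\d s$ from $A_t$. This does not change $q^A$ and does not
increase $k^A$. The resulting plan rests at one point of $\T$ after time $T/3+1$,
has zero mean velocity, and $I_\infty(A)\le D_T+73/T\le4$.

We now slow it down. Since $q^A_0\ge w(0)$, there is a first time $t_1$ with
$q^A_{t_1}=w(L)$, and $q^A\ge w(L)$ on $[0,t_1]$. On this interval, we make the
deterministic time change
$$
\d s=\max\big\{1,\sqrt{k^A_t/q^A_t}\big\}\,\d t.
$$
Where $k^A>q^A$, it replaces the cost $\frac12(k^A+q^A)\d t$ by the smaller cost
$\sqrt{k^Aq^A}\,\d t$. It delays the rest of the plan by at most
$\int_0^{t_1}\sqrt{k^Aq^A}\,\d t/w(L)\le4/w(L)$. Hence, (a) and (b) hold for
large $T$.

The new plan satisfies $k^A\le q^A$ on $[0,s(t_1)]$. By \eqref{eq:qdot} with
$\nu=0$, we have $\dot q^A\ge-2q^A$ there, and so $q^A_s\ge w(s)$. At $s=s(t_1)$
this reads $w(L)\ge w(s(t_1))$. Thus $s(t_1)\ge L$, and (c) follows.
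\end{proof}

The next estimate is the subadditivity mentioned in the Introduction.

\begin{lemma}
\label{lem:product}
Let $A$ be as in Lemma~\ref{lem:plan}. For every $\xi\in\cC$ and every controlled
process with $X_0=0$, the product field $z^A\xi$ satisfies
$$
G(z^A\xi)\le I_T(A)
+\E\int_0^\infty e^{-bt}\big[\tfrac12\alpha_t^2+(1-q^A_t)\,\ell_\xi(t,X_t)\big]\d t.
$$
\end{lemma}

\begin{proof}
Take $A$ independent of $(\alpha,B)$. For each realization of $A$, the sum $A+X$
is a controlled process starting from $A_0$. Its cost for the field $z^A\xi$ is
an upper bound for $v^{z^A\xi}(0,A_0)$. We average over $A$. By $\E\dot A=0$ and
\eqref{eq:var}, the running cost
$\frac12(\dot A+\alpha)^2+\frac12|z^A\xi-e^{i(A+X)}|^2$ has the average
$$
\tfrac12k^A+\tfrac12\alpha^2+\tfrac12q^A+\tfrac12|z^A|^2|\xi-e^{iX}|^2.
$$
As $k^A=q^A=0$ after time $T$, the result follows.
\end{proof}

\subsection{The phase of an almost constant field}

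Lemma~\ref{lem:product} lowers the running cost, but it prescribes the initial
phase. The best initial phase need not depend continuously on the field. We now
construct a continuous substitute whose error is small compared to the gain.

For $\xi\in\cC$ and $x\in\R$, let $y^x$ solve the Euler--Lagrange equation
\begin{equation}
\label{eq:el}
\ddot y_t=(\ell_\xi)_x(t,y_t)=\Im(\bar\xi_te^{iy_t}),\qquad y_0=x,\quad\dot y_0=0.
\end{equation}
Given $L$, we set
$$
W(x,\xi):=\int_0^L\ell_\xi(t,y^x_t)\,\d t,\qquad
N(x,\xi):=\Big(\int_0^Lw(t)\,|\xi_t-e^{iy^x_t}|^2\,\d t\Big)^{1/2},
$$
and $N_*(\xi):=\min_xN(x,\xi)$. By Gronwall's lemma, $y^x$ and $\partial_xy^x$
depend continuously on $(x,\xi)\in\R\times L^2(0,L)$, uniformly on $[0,L]$. So
$W$, $N$ and $N_*$ are continuous. They are also invariant under
$(x,\xi)\mapsto(x+\theta,e^{i\theta}\xi)$.

\begin{lemma}
\label{lem:phase}
There are $L\ge1$ and $\eta\in(0,1)$ depending only on $g_0$, and a continuous map
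$\psi:\{N_*<2\eta\}\to\T$ with $\psi(e^{i\theta}\xi)=\psi(\xi)+\theta$, such that
the following hold whenever $N_*(\xi)=\eta$.
\begin{enumerate}[\rm(a)]
\item There is $x_0\in\T$ with $\int_0^L\ell_\xi(t,x_0)\,\d t\le1$.
\item If $W(x,\xi)\le6$, then $\dist(x,\psi(\xi))^2\le N(x,\xi)^2/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} Set $L_1=6400/(1-g_0^2)$. For $\xi\equiv1$ and $x=0$, we have
$y^x\equiv0$ and $\partial_xe^{iy^x_t}=i\cosh t$. By continuity, there is
$\rho\in(0,1)$ such that, if $|x|\le\rho$ and $\|\xi-1\|_{L^2(0,L_1)}\le\rho$, then
$$
|e^{iy^x_t}-e^{iy^0_t}|\ge|x|\,(\cosh t-\tfrac12)\ge|x|\,e^t/4,\qquad t\in[0,L_1].
$$
The function $w(t)e^{2t}=1-g_0^2$ is a positive constant. So for such $x,\xi$ and
any $L\ge L_1$, the triangle inequality gives
\begin{equation}
\label{eq:resonance}
N(x,\xi)+N(0,\xi)\ge|x|\,\big((1-g_0^2)L_1/16\big)^{1/2}=20|x|.
\end{equation}

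\noindent
\emph{Step 2.} Fix $L\ge L_1$ with $L(1-\cos\rho)\ge7$. For $\xi\equiv1$, equation
\eqref{eq:el} conserves $\frac12\dot y^2+\cos y$. Hence $\cos y^x_t\le\cos x$, and
$W(x,1)\ge7$ for $\rho\le|x|\le\pi$. By continuity, there is $\rho'\in(0,\rho]$
such that $W(x,\xi)>6$ for all these $x$ whenever $\|\xi-1\|_{L^2(0,L)}\le\rho'$.

\smallskip\noindent
\emph{Step 3.} Suppose that $N(0,\xi)<2\eta$. Then
$\|\xi-e^{iy^0}\|_{L^2(0,L)}\le2\eta/\sqrt{w(L)}$. By \eqref{eq:el},
$|\ddot y^0|\le|\xi-e^{iy^0}|$, and so $|y^0|\le2\eta L^{3/2}/\sqrt{w(L)}$ on
$[0,L]$. We fix $\eta\in(0,1)$ so small that these bounds imply
$$
W(0,\xi)\le6,\qquad \|\xi-1\|_{L^2(0,L)}\le\rho'.
$$
By rotation invariance, this proves (a). Together with Step 2 and
\eqref{eq:resonance}, it also shows that
\begin{equation}
\label{eq:close}
N(x_0,\xi)<2\eta,\quad W(x,\xi)\le6\quad\Longrightarrow\quad
20\dist(x,x_0)\le N(x,\xi)+2\eta.
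\end{equation}

\noindent
\emph{Step 4.} Let $N_*(\xi)<2\eta$, and set $U=\{x\in\T:N(x,\xi)<2\eta\}$. By
Step 3, $W\le6$ on $U$. By \eqref{eq:close}, the diameter of $U$ is at most
$\eta/5$. Therefore,
$$
\psi(\xi):=\arg\int_\T\big(2\eta-N(x,\xi)\big)^+e^{ix}\,\d x
$$
is well defined, continuous and equivariant, and it is within $\eta/5$ of every
point of $U$. If $N_*(\xi)=\eta$ and $W(x,\xi)\le6$, then \eqref{eq:close} gives
$$
20\dist(x,\psi(\xi))\le N(x,\xi)+6\eta\le7N(x,\xi).
$$
Since $(7/20)^2<1/8$, this proves (b).
\end{proof}

\subsection{Estimates}

Let $L,\eta,\psi$ be as in Lemma~\ref{lem:phase}, and set $\gamma:=\eta^2/8$. We
fix $T\ge L$ so large that Lemma~\ref{lem:plan} applies and $73/T\le\gamma/8$. All
these constants depend only on $g_0$. With $A,\phi$ as in Lemma~\ref{lem:plan},
define
$$
Q\xi:=z^A\,e^{-i\psi(\xi)}\,\xi,\qquad\text{for } N_*(\xi)\le\eta.
$$
This map is continuous and $Q(e^{i\theta}\xi)=Q\xi$.

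\begin{lemma}
\label{lem:gain}
For $\xi\in\cC$, the following hold.
\begin{enumerate}[\rm(a)]
\item If $N_*(\xi)\ge\eta$, then $e^{-bT}F(S_T\xi)\le F(\xi)-4\gamma+o(1)$.
\item If $N_*(\xi)\le\eta$, then $G(Q\xi)\le I_T(A)+F(\xi)+5$.
\item If $N_*(\xi)=\eta$, then $G(Q\xi)\le I_T(A)+F(\xi)-\gamma+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the deterministic functional
$$
R(y):=\int_0^L\big[\tfrac12\dot y_t^2+\ell_\xi(t,y_t)\big]\d t+e^{-bL}v^\xi(L,y_L),
\qquad y\in H^1(0,L),
$$
with both end points free. It has a minimizer. By the natural boundary condition
at $t=0$, the minimizer is $y^x$ for some $x$. We remove the noise from the
optimal process that starts at a minimum point of $v^\xi(0,\cdot)$. By
subsection~\ref{ss.window}, this gives
\begin{equation}
\label{eq:R}
R(y^x)\le F(\xi)+o(1).
\end{equation}

(a) As $w\le1$, we have $W(x,\xi)\ge N(x,\xi)^2/2\ge4\gamma$. As all costs are
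non-negative, $e^{-bL}v^\xi(L,\cdot)\ge e^{-bT}F(S_T\xi)$. Now use \eqref{eq:R}.

(b) By rotation invariance, we may assume that $\psi(\xi)=0$. We apply
Lemma~\ref{lem:product} to the optimal process starting from $0$, and use
$v^\xi(0,0)\le F(\xi)+5$.

(c) Again let $\psi(\xi)=0$, and take $|x|\le\pi$. Compare $y^x$ with the constant
path $x_0$ of Lemma~\ref{lem:phase}(a). Since the oscillation of $v^\xi(L,\cdot)$
is at most $5$, we get $W(x,\xi)\le6$. So $N:=N(x,\xi)\ge\eta$ satisfies
$x^2\le N^2/8$.

The path $\hat y_t:=y^x_t-x(1-t)^+$ starts at $0$. The first variation of $R$
vanishes at $y^x$, and $\ell_{xx}\le1$. Hence,
$$
R(\hat y)\le R(y^x)+\tfrac23x^2.
$$
Also $|\xi-e^{i\hat y}|^2\ge\frac12|\xi-e^{iy^x}|^2-|\hat y-y^x|^2$, and therefore,
$$
\int_0^Lw(t)\,\ell_\xi(t,\hat y_t)\,\d t\ge\tfrac14N^2-\tfrac16x^2.
$$
We apply Lemma~\ref{lem:product} with the control that equals $\d\hat y/\d t$ on
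$[0,L]$, and the optimal feedback for $\xi$ afterwards. We use $q^A\ge w$ on
$[0,L]$, and $q^A\ge0$ after time $L$. The result is
\begin{align*}
G(Q\xi)&\le I_T(A)+R(\hat y)-\int_0^Lw(t)\,\ell_\xi(t,\hat y_t)\,\d t+o(1)\\
&\le I_T(A)+F(\xi)+x^2-\tfrac14N^2+o(1).
\end{align*}
Finally, $x^2-N^2/4\le-N^2/8\le-\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:transfer}}

Set $\delta:=\gamma/(8T)$. Let $\kappa$ be so large that the $o(1)$ terms in
\eqref{eq:chop} and in Lemma~\ref{lem:gain} are at most $\gamma/8$. Suppose that
$c_m\le\delta/b$, and set
$$
a_0:=D_T+c_m-\tfrac58\gamma,\qquad a_1:=D_T+c_m-\tfrac12\gamma,\qquad a_2:=c_m+10.
$$
Since $0\le D_T\le3$, we have $c_m-1\le a_1<a_2$. Assume that no fixed point has
$G\in[a_1,a_2]$, and let $\Phi$ be as in Lemma~\ref{lem:deform}.

On the rotation invariant set $Y:=\{F\le c_m+\gamma/8\}$, we define
$$
\Psi(\xi):=
\begin{cases}
S_T\xi,&\text{if }N_*(\xi)\ge\eta,\\[2pt]
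e^{i(\psi(\xi)-\phi)}\,S_T\,\Phi(Q\xi),&\text{if }N_*(\xi)\le\eta.
\end{cases}
$$
The two formulas agree when $N_*(\xi)=\eta$. Indeed, $I_T(A)\le D_T+\gamma/8$, so
Lemma~\ref{lem:gain}(c) gives $G(Q\xi)\le a_0$, and thus $\Phi(Q\xi)=Q\xi$.
Moreover, $S_TQ\xi=e^{i(\phi-\psi(\xi))}S_T\xi$ by Lemma~\ref{lem:plan}(b).
Hence, $\Psi:Y\to\cC$ is continuous and equivariant.

We claim that
\begin{equation}
\label{eq:lower}
e^{-bT}F(\Psi(\xi))\le c_m-\gamma/4,\qquad \xi\in Y.
\end{equation}
If $N_*(\xi)\ge\eta$, this follows from Lemma~\ref{lem:gain}(a). If
$N_*(\xi)\le\eta$, then $G(Q\xi)\le a_2$ by Lemma~\ref{lem:gain}(b), and so
$G(\Phi(Q\xi))\le a_1$. By \eqref{eq:chop} and the rotation invariance of $F$,
$$
e^{-bT}F(\Psi(\xi))\le a_1-D_T+\gamma/8\le c_m-\gamma/4.
$$

By the definition of $c_m$, some $f\in\Gamma_m$ takes its values in $Y$. Then
$\Psi\circ f\in\Gamma_m$, and \eqref{eq:lower} implies that
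$e^{-bT}c_m\le c_m-\gamma/4$. Consequently,
$$
\gamma/4\le(1-e^{-bT})\,c_m\le bT\,c_m\le T\delta=\gamma/8,
$$
which is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}

In the original units, the cost of the solution given by a fixed point $\xi$ is
$\sqrt\kappa\int_0^\infty e^{-bt}(q+k/2)\,\d t$. By \eqref{eq:h}, it lies between
$\sqrt\kappa\,G(\xi)$ and $2\sqrt\kappa\,G(\xi)$. So the solutions constructed
above have costs of at least $\delta\kappa/(2\beta)$. On the other hand, by
Lemma~\ref{lem:T}, $G$ attains its infimum over $\cC$ on the compact closure of
$\cT(\cC)$, and every minimizer is a fixed point. By \eqref{eq:const} and
Lemma~\ref{lem:v}, $\min G\le G(1)\le c_*+5$. \qed

\section{Upper bound for the delay}
\label{s.upper}

We use the notation of Section~\ref{s.energy}. By \eqref{eq:energy}, $h$
decreases when the oscillators move. We first show that every break-up forces a
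definite amount of motion, provided that $h$ stays away from the value $1/2$ that
it has in Example~\ref{ex:heat}.

\begin{lemma}
\label{lem:move}
For $g_0\in(0,1)$, there are $M,d>0$ depending only on $g_0$ such that the
following holds for all $\kappa$ that are large depending only on
$g_0,\beta,\sigma$. If $q_s\ge1/4$ and $h_s\le\frac12-\frac14g_0^2$, then
$\int_s^{s+M}k_t\,\d t\ge d$.
\end{lemma}

\begin{proof}
Set $M=400/g_0$ and $I=[s,s+M]$, and suppose that $\int_Ik<d\le1$. In this proof,
$\epsilon$ stands for any quantity bounded by $C_M\sqrt d+o(1)$, where $C_M$
depends only on $M$. Write $\xi_s=re^{i\phi}$. By \eqref{eq:zdot},
$|\xi_t-\xi_s|\le\epsilon$ on $I$.

We differentiate \eqref{eq:hjb} in $x$ and use It\^o's formula to obtain
$$
\d\,v_x(t,X_t)=(bv_x-\ell_x)(t,X_t)\,\d t+\sqrt\nu\,v_{xx}(t,X_t)\,\d B_t.
$$
By Lemma~\ref{lem:v}, the stochastic integral started at time $s$ is bounded on
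$I$ by $2\pi+(\pi+1)M$. So $\nu\,\E\int_Iv_{xx}^2\le C_M$, and
$\nu\,\E\int_I|v_{xx}|=o(1)$. Averaging \eqref{eq:identity} over $I$ now gives
$q_s\le2h_s+\epsilon$, and hence $r^2\ge g_0^2/2-\epsilon$. For small $d$ and large
$\kappa$, we conclude that $g_0/2\le r\le\sqrt3/2$. Thus,
$$
Mr(1-r)\ge Mg_0/16=25.
$$
On the other hand, the optimality of $X$, and \eqref{eq:dp} with the constant path
$\phi$, imply that
\begin{align*}
\E\,v(s,X_s)&\ge\tfrac M2(1-r^2)+e^{-bM}\,\E\,v(s+M,X_{s+M})-\epsilon,\\
v(s,\phi)&\le\tfrac M2(1-r)^2+e^{-bM}\,v(s+M,\phi)+\epsilon.
\end{align*}
We subtract these and use Lemma~\ref{lem:v} to get $Mr(1-r)\le10+\epsilon$. For
small $d$ and large $\kappa$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For $n\ge1$, set $\theta_n=2^{-n}$ and $\Lambda_n=\Lambda(\theta_{n+1})+M$. As
$\Lambda_n$ grows linearly in $n$,
$$
C:=1+\frac2d\sum_{n\ge1}\theta_n\Lambda_n
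$$
is finite, and it depends only on $g_0$. Consider any fixed point. By
\eqref{eq:energy}, $2h_0\le1-g_0^2+\nu$, and $h$ increases by at most $C\nu$ on any
subinterval of $[0,2C/b]$. So for large $\kappa$, $h\le\frac12-\frac14g_0^2$ on
$[0,2C/b]$.

Fix an integer $\bar n$, and let $\kappa$ be large depending on
$\bar n,g_0,\beta,\sigma$. Suppose that $n\le\bar n$, $t\le C/b$ and
$h_t\ge\theta_{n+1}$. By Lemmas~\ref{lem:break} and~\ref{lem:move}, the integral
of $k$ over $[t,t+\Lambda_n]$ is at least $d$. Then by \eqref{eq:energy},
$$
h_{t+\Lambda_n}\le h_t-b\,(d-\nu\Lambda_n/2)\le h_t-bd/2.
$$
Hence, $h$ passes from a value at most $\theta_n$ to a value at most
$\theta_{n+1}$ in a time no longer than $(2\theta_n/(bd)+1)\Lambda_n$. Since
$h_0\le\theta_1$, we have $h\le\theta_{\bar n+1}$ at some time before
$$
\frac{C-1}{b}+\sum_{n\le\bar n}\Lambda_n\le\frac Cb.
$$
Therefore $h_{C/b}\le\theta_{\bar n+1}+C\nu$. As $\bar n$ is arbitrary, $h_{C/b}$
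tends to zero as $\kappa\to\infty$, uniformly over all solutions. Finally, by
\eqref{eq:h}, in the original time scale,
\[
\int_{C/\beta}^\infty e^{-\beta t}\big(1-g(\mu_t)^2\big)\d t\le\frac2\beta\,h_{C/b}.
\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} A.~Bahri and H.~Berestycki. A perturbation method in critical point
theory and applications. \emph{Trans. Amer. Math. Soc.}, 267:1--32, 1981.

\bibitem{BZ} E.~Bayraktar and X.~Zhang. On non-uniqueness in mean field games.
arXiv:1908.06207, 2019.

\bibitem{BC} A.~Briani and P.~Cardaliaguet. Stable solutions in potential mean
field game systems. \emph{NoDEA Nonlinear Differential Equations Appl.}, 25, 2018.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo. Learning in mean field games: the
fictitious play. \emph{ESAIM Control Optim. Calc. Var.}, 23:569--591, 2017.

\bibitem{CCS} R.~Carmona, Q.~Cormier, and H.~M. Soner. Synchronization in a
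Kuramoto mean field game. \emph{Comm. Partial Differential Equations},
48:1214--1244, 2023. arXiv:2210.12912.

\bibitem{CC2} A.~Cesaroni and M.~Cirant. Brake orbits and heteroclinic connections
for first order mean field games. arXiv:1912.05874, 2019.

\bibitem{CC} A.~Cesaroni and M.~Cirant. Stationary equilibria and their stability
in a Kuramoto MFG with strong interaction. arXiv:2307.09305, 2023.

\bibitem{Ci} M.~Cirant. On the existence of oscillating solutions in non-monotone
mean-field games. \emph{J. Differential Equations}, 266:8067--8093, 2019.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and
Viscosity Solutions}. Springer, second edition, 2006.

\bibitem{HL} B.~Hajek and M.~Livesay. On non-unique solutions in mean field games.
arXiv:1903.05788, 2019.

\bibitem{Ho} F.~H\"ofer. Convergence of potential mean-field games via Lyapunov
methods. arXiv:2604.17639, 2026.

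\bibitem{HS2} F.~H\"ofer and H.~M. Soner. Optimal control and potential games in
the mean field. arXiv:2408.00733, 2024.

\bibitem{HS} F.~H\"ofer and H.~M. Soner. Synchronization games. arXiv:2402.08842,
2024.

\bibitem{Mu} S.~Munoz. Uniqueness of synchronized stationary equilibria in the
Kuramoto mean field game. arXiv:2605.13783, 2026.

\bibitem{St} M.~Struwe. Infinitely many critical points for functionals which are
not even and applications to superlinear boundary value problems.
\emph{Manuscripta Math.}, 32:335--364, 1980.

\bibitem{YMMS} H.~Yin, P.~G. Mehta, S.~P. Meyn, and U.~V. Shanbhag. Synchronization
of coupled oscillators is a game. \emph{IEEE Trans. Automat. Control},
57:920--935, 2012.

\end{thebibliography}
\end{document}
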